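# Pricing a New Product When the Market Size Is Unknown: The Minimax Regret Is of Order $m^{4/5}$

Claude

*Autonomous unpublished manuscript*

A seller prices a new product whose adoptions follow the Markovian Bass model. The innovation rate, the imitation rate and the market size $m$ are all unknown. Zhang, Ahn and Uichanco (2022) state that regret $\mathcal O(\ln m)$ is attainable in this setting. We show that it is not, and that the minimax regret is $\Theta(m^{4/5})$, with no logarithmic gap. The strongest earlier lower bound was of order $m^{2/3}$, and the upper bound accompanying it required $m$ to be known. Our lower bound holds for every policy, even when the price response is known. Our policy needs no information about $m$ and allows an arbitrary unknown nonincreasing price response. With at most $K\ge1$ price changes, the minimax regret is $\Theta(m^{4/5}+m/K)$ over nonincreasing responses, and $\Theta(m^{4/5}+m/K^2)$ for a regular response with interior optimal prices.

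*Key words*: Bass model, unknown market size, minimax regret, limited price changes

## 1. Introduction

A firm that launches a product has to choose a price long before it knows how many customers it can reach. In a large market, a cheap early sale is repaid through word of mouth. In a small market, the same sale uses up a customer who could have been charged more.

Early sales say little about which case applies. Consider a Bass market with one million customers, innovation rate $0.02$ and imitation rate $0.40$. Compare it with a market of half a million customers and rates $0.04$ and $0.42$. At a common price, the two start at the same sales rate and accelerate equally. After 10,000 sales their rates differ by less than $0.2\%$.

In this paper, we determine what this ambiguity costs. We use the model of Zhang, Ahn and Uichanco (2022), henceforth ZAU. Their Theorems 4 and 5 assert regret $\mathcal O(\ln m)$, the latter with $\mathcal O(\ln m)$ price changes, and their Theorem 2 gives a lower bound of the same order. These upper bounds cannot hold, so we replace them with the correct rates. Our contributions are as follows.

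- *A stronger fundamental limit.* Every policy has worst-case regret $\Omega(m^{4/5})$. The hard instances are typical: for exponential demand, no policy has regret $o(m^{4/5})$ at two parameter pairs with the same difference between the imitation and innovation rates (Theorem 2 and Corollary 1).
- *A policy that attains the limit.* One policy has expected regret $\mathcal O(m^{4/5})$ for all $m$ at once, uniformly over all nonincreasing price responses (Theorem 3).
- *The value of price changes.* We find the order of the minimax regret for every budget of price changes. To reach regret $\mathcal O(m^{4/5})$, order $m^{1/10}$ changes are necessary and sufficient for a regular response with interior optimal prices. For an arbitrary response the order is $m^{1/5}$ (Theorems 1 and 4).

### 1.1. Review of related literature

**1.1.1. New product adoption models.** The model of Bass (1969) was extended to include price by Robinson and Lakhani (1975) and Bass et al. (1994). Dolan and Jeuland (1981) and Kalish (1983) derive optimal deterministic price paths, and we use Kalish's description of them through a shadow price. Bouhmady et al. (2026) treat price bounds, using the constancy of the Hamiltonian and Arrow's sufficiency theorem (Seierstad and Sydsæter 1987). Our Proposition 1 applies that sufficiency argument to the stochastic model and keeps its remainder terms. Ahn et al. (2025) study limited price changes under state-dependent demand.

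**1.1.2. Dynamic pricing and learning.** The closest work is Agrawal, Yin and Zeevi (2021). They assume a known market size and the known response $e^{-r}$. They prove a high-probability bound $\tilde{\mathcal O}(m^{2/3})$, and a lower bound $\Omega(m^{2/3})$ for policies whose prices are bounded above and constant between sales. They also point out that this conflicts with a preprint of ZAU, and they question its estimation lemma.

We take three ideas from their paper: a concave deterministic benchmark, exploration at a reference price whenever cumulative sales double, and the comparison of early histories by relative entropy. Their results leave the rate for unknown $m$ open, and we know of no later work that determines it.

Testing a grid of prices is due to Kleinberg and Leighton (2003) and Besbes and Zeevi (2009). Hiding a profitable price in a demand curve, as we do in Theorem 4(ii), also goes back to Kleinberg and Leighton. Cheung et al. (2017) study learning with few price changes under stationary demand.

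**1.1.3. Learning in stochastic processes.** Baek et al. (2021) show that unbiased estimation of $m$ takes at least order $m^{2/3}$ adoptions when the initial sales rate and the imitation rate are known. Baideriakov et al. (2026) obtain the same exponent for arbitrary estimators of a logistic Poisson wave. Our exponent is larger because we move all three parameters together, so that the two markets differ only in the curvature of the adoption rate.

### 1.2. Preliminaries

The symbols $C$ and $\gamma$ denote positive constants that may change between lines. They depend only on the horizon $T$, the price set $\mathcal P$ and the parameter box $\mathcal B$ defined below. Under Assumption 2 they may also depend on $x$ and on the interval $J$ of Section 3. They never depend on the market size, the budget of price changes or the policy.

## 2. The model

### 2.1. The stochastic demand model

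The market has $m\ge1$ customers, innovation rate $p$ and imitation rate $q$. We assume $(p,q)\in\mathcal B=[b_L,b_U]^2$, where $0<b_L<b_U$. Put
$$a(y)=(1-y)(p+qy),\qquad \xi(d)=m\,a(d/m)=mp+(q-p)d-\frac qm d^2. \tag{2.1}$$
Let $D_t$ be the cumulative sales, with $D_0=0$. At price $r_t\in\mathcal P$, sales occur at rate $\xi(D_{t-})x(r_t)$, where $x\ge0$ is the price response.

A *policy* is a measurable rule that determines $r_t$ from the sale times before $t$ and an independent random seed. We require $x(r_t)$ to be locally integrable in time.

We construct the process from independent unit exponentials $E_0,E_1,\dots$. For $d<m$, sale $d+1$ occurs when the integral of $x(r_t)$ since sale $d$ reaches
$$W_d=E_d/\xi(d). \tag{2.2}$$

### 2.2. Seller's pricing-and-learning problem

For a given instance $(p,q,m,x)$, let
$$R(\pi)=\mathbb E\int_0^T r_t\,\mathrm dD_t,\qquad R^*=\sup_\pi R(\pi),\qquad \mathrm{Regret}(\pi)=R^*-R(\pi).$$
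Thus $R^*$ is the optimal revenue with complete information, as in ZAU. Let $\Pi_K$ be the set of policies whose price paths are always piecewise constant with at most $K$ changes. Let $\Pi_\infty$ be the set of all policies.

We use two classes of responses.

**Assumption 1 (Monotone response).** $\mathcal P=[r_L,r_U]$ with $r_L\le0<r_U$, and $x$ is nonincreasing with $x(r_L)=1$.

The condition $x(r_L)=1$ is a normalization, since a constant factor in $x$ can be moved into $(p,q)$. The response may have jumps and may vanish.

**Assumption 2 (Regular response).** $\mathcal P$ is a closed interval, possibly $\mathbb R$. The function $x$ is twice continuously differentiable, with $x'<0$ and $2x'^2-xx''>0$. Also, $\sup_r x(r)(r+c)<\infty$ for every $c\in\mathbb R$.

The two inequalities come from ZAU's Assumption 1. Their running example, $x(r)=e^{-r}$, is regular.

## 3. Optimal pricing with complete information

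Suppose that a sale has future value $c$. Define the best earning rate and the loss from posting $r$ by
$$H(c)=\sup_{r\in\mathcal P}x(r)(r+c),\qquad \ell(r,c)=H(c)-x(r)(r+c)\ge0 .$$
The function $H$ is convex, but it need not be smooth. We therefore solve the deterministic problem for a smooth substitute $G$, with bounds that do not involve $G''$. Below, $\tau$ is the time remaining.

**Lemma 1.** *Let $G\in C^2(\mathbb R)$ be convex, with $0\le G'\le\Lambda$ and $0<G(0)\le\Lambda$. For all $p,q>0$ there is a $C^1$ function $v$ on $[0,1]\times[0,T]$ such that*
$$\partial_\tau v=a(y)\,G(\partial_yv),\qquad v(y,0)=0 .$$
*The shadow price $u=\partial_yv$ is $C^1$ in $(y,\tau,p,q)$. For $(p,q)\in\mathcal B$,*
$$|u|+|\partial_yu|+|\partial_\tau u|+|\partial_pu|+|\partial_qu|\le C\,G(0),\qquad G(u)\ge G(0)/C, \tag{3.1}$$
*where $C$ depends only on $\Lambda$, $T$ and $\mathcal B$.*

The function $v$ accounts for the revenue of any policy up to a constant.

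**Lemma 2.** *Let Assumption 1 hold, let $\sigma\le T$ be a stopping time, and let $G$ be as in Lemma 1 and determined by the history $\mathcal F_\sigma$. Put $u_t=u(D_t/m,T-t)$. For every policy, $\mathbb E[\int_\sigma^Tr_t\,\mathrm dD_t\mid\mathcal F_\sigma]$ is within $C$ of*
$$m\,v(D_\sigma/m,T-\sigma)+\mathbb E\Big[\int_\sigma^T\xi(D_t)\big\{H(u_t)-G(u_t)-\ell(r_t,u_t)\big\}\,\mathrm dt\;\Big|\;\mathcal F_\sigma\Big].$$

For the rest of this section, let Assumption 2 hold. The function $\varphi(r)=r+x(r)/x'(r)$ has a positive derivative, and
$$\partial_r[x(r)(r+c)]=x'(r)(\varphi(r)+c).$$
Let $I=-\varphi(\operatorname{int}\mathcal P)$. For $c\in I$, the best price is $r^*(c)=\varphi^{-1}(-c)$. On $I$ the function $H$ is $C^2$, we have $H'=x\circ r^*$, and $H$, $H'$, $H''$ are positive.

Let $J\subset I$ be a compact interval. We call $(p,q)\in\mathcal B$ *$J$-interior* if the system
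$$\dot y_t=a(y_t)H'(c_t),\qquad \dot c_t=-a'(y_t)H(c_t),\qquad y_0=0,\quad c_T=0 \tag{3.2}$$
has a solution with $c_t\in J$ on $[0,T]$. We call the pair *interior* if this holds for some $J$. In words, the optimal deterministic price stays away from the price bounds.

**Lemma 3.** *In each of the following cases, all the pairs named are $J$-interior for a single $J$.*

*(i) All pairs in $\mathcal B$, if $I=\mathbb R$. This includes $x(r)=e^{-r}$ on $\mathcal P=\mathbb R$.*

*(ii) All pairs in $\mathcal B$ with $q\le p$, if $\mathcal P$ is as in Assumption 1 and $x(r)=e^{-\nu(r-r_L)}$ with $\nu r_U>1+\ln(1+b_UT)$.*

At an interior pair, the loss of a policy has an exact expression.

**Proposition 1.** *Let $(p,q)$ be $J$-interior, and put $U=m\int_0^TH(c_t)(p+qy_t^2)\,\mathrm dt$. Every policy satisfies*
$$U-R(\pi)=\mathbb E\int_0^T\Big[\xi(D_t)\,\ell(r_t,c_t)+\frac qmH(c_t)(D_t-my_t)^2\Big]\mathrm dt. \tag{3.3}$$
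*If $\pi$ is a deterministic price path with $|r_t-r^*(c_t)|\le\Delta\le1$, then $U-R(\pi)\le C(1+m\Delta^2)$. In particular, $0\le U-R^*\le C$.*

Raising $p$ and $q$ by the same amount always moves the optimal launch price.

**Lemma 4.** *Let $(p,q)$ and $(p+h,q+h)$ be $J$-interior, with $h>0$ and shadow prices $c_t$ and $\tilde c_t$. There are $\gamma>0$ and $t_1\in(0,T]$, independent of $p,q,h$, such that $c_t-\tilde c_t\ge\gamma h$ on $[0,t_1]$.*

All proofs are in the electronic companion.

## 4. Data-driven dynamic pricing with unknown parameters

In this section Assumption 1 holds. The seller knows $T$, $\mathcal P$ and $\mathcal B$, and chooses a parameter $L\in\{1,2,\dots,\infty\}$ that limits the number of price changes.

### 4.1. Parameter estimation

*Scale.* The seller posts $r_L$ until the first sale, at time $\tau_1$, and sets
$$M=\max\{1,T/\tau_1\},\qquad N=\min\{L,\lceil M^{1/5}\rceil\}.$$
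The number $M$ is a crude proxy for $m$, used only to size the experiments.

*Price response.* The seller then posts the prices $r^{(i)}=r_L+i(r_U-r_L)/N$ for $i=0,\dots,N$. Each is held for a time $\delta=TM^{-1/5}/(N+1)$, so this calibration ends at $\sigma=\tau_1+TM^{-1/5}$.

Let $V_i$ be the number of sales at $r^{(i)}$. Set $\hat x_i=\min\{1,V_i/V_0\}$, or $\hat x_i=1$ if $V_0=0$, and define
$$\hat H(c)=N^{-3}\ln\sum_{i=0}^N\exp\big(N^3\hat x_i(r^{(i)}+c)\big). \tag{4.1}$$
This function exceeds $\max_i\hat x_i(r^{(i)}+c)$ by a positive amount that is at most $N^{-2}$. It satisfies the hypotheses of Lemma 1 with $\Lambda=1+r_U$.

For the analysis, we let these two stages finish even if $\sigma>T$. This changes nothing before $T$.

**Lemma 5.** *Let $\eta=\max_i|\hat x_i-x(r^{(i)})|$. Then*
$$\mathbb E[D_\sigma+m\eta\mid\tau_1]\le C\big(1+mM^{-1/5}+m^{1/2}M^{3/10}\big).$$

*Bass parameters.* The curvature of $\xi$ is a weak signal, and errors in $\hat x$ could mask it. We therefore estimate $\xi$ only from sales at $r_L$, where the time spent at count $d$ is exactly $W_d$.

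Let $n=\max\{D_\sigma+1,\lceil M^{4/5}\rceil\}$. For $j=0,\dots,N+1$, put
$$d_j=2^jn,\qquad n_j=\lceil2^{-j-1}n\rceil,\qquad B_j=\{d_j,\dots,d_j+n_j-1\}\subset[d_j,\tfrac32d_j].$$
*Probe $j$* consists of posting $r_L$ while the count lies in $B_j$. It is complete when the count reaches $d_j+n_j$.

On completing probe $j\ge2$, the seller solves three linear equations for $\beta=(\beta_1,\beta_2,\beta_3)$:
$$\sum_{d\in B_i}W_d\,(\beta_1+\beta_2d+\beta_3d^2)=n_i,\qquad i=j-2,\,j-1,\,j. \tag{4.2}$$
These are the coordinates used by Bass (1969) and ZAU. If $\beta_1>0>\beta_3$, let
$$\check p=\tfrac12\Big(\sqrt{\beta_2^2-4\beta_1\beta_3}-\beta_2\Big),\qquad \check q=\check p+\beta_2,\qquad \hat m_j=\beta_1/\check p. \tag{4.3}$$
Otherwise set all three equal to $1$. Let $(\hat p_j,\hat q_j)$ be the projection of $(\check p,\check q)$ onto $\mathcal B$. Define the error
$$\varepsilon_j=\min\{1,\ |\hat p_j-p|+|\hat q_j-q|+|m/\hat m_j-1|\},$$
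with $\varepsilon_j=0$ if probe $j$ is not completed by time $T$.

**Lemma 6.** *System (4.2) has a unique solution almost surely, and $\mathbb E[\varepsilon_j\mid\mathcal F_\sigma]\le Cm^2n^{-5/2}2^{-3j/2}$.*

### 4.2. Data-driven pricing policy

Between probes, the seller treats the current estimates as correct.

**Algorithm 1 (Probe-and-Price, $\pi^L$).** Follow these rules until time $T$.

1. Wait for the first sale at $r_L$, run the calibration, and compute $\hat H$ and $n$.
2. Post $r_L$ until probe 2 is complete. Afterwards, post $r_L$ whenever the count lies in $B_3\cup\dots\cup B_{N+1}$.
3. At all other times, post the price chosen at the latest review. Reviews take place when a probe $j\ge2$ is completed and, after probe 2, at the multiples of $T/N$. At a review at time $s$, use the latest estimates and $G=\hat H$ to compute
$$\hat u=u\big(\min\{1,D_s/\hat m_j\},\,T-s;\ \hat p_j,\hat q_j\big).$$
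Choose a grid price that maximizes $\hat x_i(r^{(i)}+\hat u)$.

The proof of Lemma 1 shows that $\hat u$ can be found by bisection on one initial value of a planar differential equation.

## 5. Analysis of pricing policies

Our main result gives the order of the minimax regret for every budget of price changes.

**Theorem 1.** *The following hold as $\bar m\to\infty$, uniformly in $K\in\{0,1,\dots,\infty\}$.*

*(i) With $x$ ranging over all responses that satisfy Assumption 1,*
$$\inf_{\pi\in\Pi_K}\ \sup_{m\le\bar m,\ (p,q)\in\mathcal B,\ x}\mathrm{Regret}(\pi)=\Theta\Big(\bar m^{4/5}+\frac{\bar m}{K+1}\Big).$$

*(ii) Fix $x$ satisfying Assumptions 1 and 2. If $\mathcal B$ contains two distinct interior pairs with the same value of $q-p$, then*
$$\inf_{\pi\in\Pi_K}\ \sup_{m\le\bar m,\ (p,q)\in\mathcal B}\mathrm{Regret}(\pi)=\Theta\Big(\bar m^{4/5}+\frac{\bar m}{(K+1)^2}\Big).$$

*Both upper bounds are attained by one policy that uses neither $\bar m$ nor $x$.*

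The next three subsections give its components.

### 5.1. A fundamental limit

By (2.1), two markets with the same $mp$ and the same $q-p$ differ only in the coefficient of $d^2$. By Lemma 4, they nevertheless call for different prices from the start.

**Theorem 2.** *Let Assumption 2 hold, and let $(p,q)$ and $(p+h,q+h)$ be $J$-interior with $h>0$. Suppose that $\tilde m=\lfloor mp/(p+h)\rfloor\ge1$. Every policy satisfies*
$$\mathrm{Regret}(\pi;p,q,m)+\mathrm{Regret}(\pi;p+h,q+h,\tilde m)\ \ge\ \gamma\,(mh^2)^{4/5}-C,$$
*where $\gamma$ and $C$ do not depend on $h$.*

The policy may know $x$ and both candidate markets. It may also randomize, move the price between sales, and use unbounded prices. Fixing $h$ and letting $m\to\infty$ gives a statement about individual instances.

**Corollary 1.** *Let Assumption 2 hold and fix a policy. On each line $q-p=\text{constant}$, at most one interior pair has $\mathrm{Regret}(\pi)=o(m^{4/5})$ as $m\to\infty$.*

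For $x(r)=e^{-r}$ on $\mathbb R$, every pair is interior by Lemma 3(i). So the logarithmic guarantees of ZAU fail at almost every $(p,q)$, even if their constants are allowed to depend on $(p,q)$.

The conflict can be traced to their Lemma 3, which claims a mean squared relative error $\mathcal O(1/k)$ after $k$ sales. Its proof varies one parameter at a time, and so misses the direction used in Theorem 2.

### 5.2. Regret of Probe-and-Price

**Theorem 3.** *Under Assumption 1, $\pi^L$ changes the price at most $4L$ times. For all $m\ge1$ and $(p,q)\in\mathcal B$,*
$$\mathrm{Regret}(\pi^L)\le C\,(m^{4/5}+m/L),$$
*where $C$ does not depend on $x$. If Assumption 2 also holds, then $\mathrm{Regret}(\pi^L)\le C\,(m^{4/5}+m/L^2)$.*

The key step is that an estimation error $\varepsilon_j$ costs $\mathcal O(\varepsilon_j)$ per sale, and only while that estimate is in use. From one probe to the next, the number of sales doubles and the error bound falls by a factor $2^{3/2}$. The probe lengths halve. Both costs therefore form geometric series, which is why no logarithm appears.

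**Remark 1.** Theorem 3 covers a known regular response on $\mathcal P=\mathbb R$ with $I=\mathbb R$, such as $e^{-r}$. Take $J$ from Lemma 3(i), restrict prices to a compact interval whose interior contains $0$ and $r^*(J)$, and normalize $x$. By Proposition 1, the restriction lowers $R^*$ by at most $C$.

**Remark 2.** If $x(r_U)>0$, the seller need not know $\mathcal B$. The projection after (4.3) can be omitted, and Theorem 3 holds with constants that depend on $p$, $q$ and $x(r_U)$.

### 5.3. Regret with limited price changes

Both dependences on $L$ in Theorem 3 are optimal.

**Theorem 4.** *Let $K<\infty$ and $\pi\in\Pi_K$. The policy may know $(p,q,m)$.*

*(i) Under Assumption 2, at every interior pair, $\mathrm{Regret}(\pi)\ge\gamma m/(K+1)^2-C$. Here $\gamma$ may depend on the pair, and the policy may also know $x$.*

*(ii) Let $\mathcal P$ be as in Assumption 1 and let $(p,q)=(b_U,b_L)$. For every $m$, some $x$ satisfying Assumption 1 has $\mathrm{Regret}(\pi)\ge\gamma m/(K+1)-C$.*

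In particular, $\mathcal O(\ln m)$ price changes force regret $\Omega(m/\ln^2m)$ at an interior pair, even with complete information.

### 5.4. Discussion of why the exponent is 4/5

Each sale reveals one exponential variable $W_d$, whatever the price. An unknown slope of $\xi$ changes its mean by a relative amount of order $d/m$. The first $k$ sales then carry information of order $k^3/m^2$, which explains the rate $m^{2/3}$ for a known market size.

When $m$ is unknown, the level and slope no longer determine the curvature. Its relative effect is of order $(d/m)^2$, so the information is of order $k^5/m^4$. About $m^{4/5}$ customers must be served before the curvature can be detected.

Theorem 2 also limits what a forecast of the market size can achieve. Its two market sizes differ by a relative amount of order $h$. Worst-case regret $\mathcal O(m^{2/3})$ therefore requires a forecast with relative error $\mathcal O(m^{-1/12})$. Logarithmic regret requires relative error $\mathcal O(m^{-1/2}\ln^{5/8}m)$.

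## 6. Conclusion

When all three Bass parameters are unknown, the minimax regret is of order $m^{4/5}$. Uncertainty about the market size sets this rate, and an unknown price response does not raise it. The shape of the response does affect how many price changes are needed.

We have kept the horizon fixed and have not optimized constants. We do not know whether the maximum likelihood policy of ZAU attains the rate $m^{4/5}$.

# Electronic companion

## EC.1. Proofs

We use throughout that $p(m-d)\le\xi(d)\le Cm$ for $0\le d\le m$.

### EC.1.1. Proof of Lemma 1

For existence at a pair outside $\mathcal B$, enlarge the box. So assume $(p,q)\in\mathcal B$.

*Characteristics.* For $\zeta\in[-p/q,1]$, solve in $\tau$
$$\dot Y=-a(Y)G'(Z),\qquad \dot Z=a'(Y)G(Z),\qquad Y(0)=\zeta,\quad Z(0)=0.$$
The endpoints of $[-p/q,1]$ are the zeros of $a$. So they are fixed by the flow and $Y$ stays in this interval, where $0\le a\le C$ and $|a'|\le C$.

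Since $\frac{\mathrm d}{\mathrm d\tau}G(Z)=a'(Y)G'(Z)G(Z)$, we have $G(0)/C\le G(Z)\le CG(0)$. Hence $|Z|\le CG(0)$, and the solution exists on $[0,T]$. It is $C^1$ in $(\zeta,\tau,p,q)$.

*The characteristics do not cross.* While $\partial_\zeta Y>0$, put $k=\partial_\zeta Z/\partial_\zeta Y$. The variational equations give
$$\dot k=-2qG+2a'G'k+aG''k^2,\quad k(0)=0,\qquad \frac{\mathrm d}{\mathrm d\tau}\ln\partial_\zeta Y=-a'G'-aG''k.$$
We have $\dot k<0$ whenever $k=0$, so $k\le0$. Dropping the nonnegative term $aG''k^2$ and applying Gronwall's inequality gives $k\ge-CG(0)$. Also $\frac{\mathrm d}{\mathrm d\tau}\ln\partial_\zeta Y\ge-C$, so $\partial_\zeta Y$ stays positive on $[0,T]$.

Thus $\zeta\mapsto Y(\tau)$ is an increasing $C^1$ diffeomorphism of $[-p/q,1]$. The relation $u(Y(\tau),\tau)=Z(\tau)$ defines a $C^1$ function with
$$\partial_yu=k,\qquad \partial_\tau u=a'G(u)+aG'(u)k=\partial_y[aG(u)].$$
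Both derivatives are bounded by $CG(0)$. The function $v(y,\tau)=\int_0^\tau a(y)G(u(y,s))\,\mathrm ds$ has $\partial_yv=u$ and solves the stated equation.

*Dependence on the parameters.* Along a characteristic, $\partial_pu$ equals $g=\partial_pZ-k\,\partial_pY$. The variational equations give
$$\dot g=(a'G'+aG''k)\,g+G\,\partial_pa'+G'k\,\partial_pa,\qquad g(0)=0.$$
The coefficient of $g$ is at most $C$, because $aG''k\le0$. The remaining terms are bounded in absolute value by $CG(0)$. Hence $|g|\le CG(0)$. The argument for $q$ is the same. ∎

### EC.1.2. Proof of Lemma 2

The process $m\,v(D_t/m,T-t)$ vanishes at $t=T$. Between sales its derivative is $-\xi(D_t)G(u_t)$. By (3.1), its jump at a sale is within $C/m$ of $u_{t-}$, and there are at most $m$ sales. Hence $\int_\sigma^Tr_t\,\mathrm dD_t$ is within $C$ of
$$m\,v(D_\sigma/m,T-\sigma)+\int_\sigma^T(r_t+u_{t-})\,\mathrm dD_t-\int_\sigma^T\xi(D_t)G(u_t)\,\mathrm dt.$$
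Take conditional expectations, replacing $\mathrm dD_t$ by $\xi(D_t)x(r_t)\,\mathrm dt$, and use the definition of $\ell$. ∎

### EC.1.3. Proof of Lemma 3

(i) Choose $c^+>0$ with $H(c^+)=(1+b_U/b_L)H(0)$. Let $G$ be a convex $C^2$ function with bounded derivative that equals $H$ on $(-\infty,c^+]$.

In the proof of Lemma 1, take the characteristic with $Y(T)=0$ and put $(y_t,c_t)=(Y,Z)(T-t)$. This solves (3.2) with $G$ in place of $H$. Moreover $|c_t|\le C$, and $y_t$ is increasing in $[0,1)$.

Differentiation shows that $a(y_t)G(c_t)$ is constant. So
$$G(c_t)=G(0)\,\frac{a(y_T)}{a(y_t)}\le(1+q/p)\,G(0)\le G(c^+).$$
Thus $c_t\in J=[-C,c^+]$, where $G=H$.

(ii) Here $I=(1/\nu-r_U,\,1/\nu-r_L)$. On $I$ we have $H(c)=\kappa e^{\nu c}/\nu$, with $\kappa=e^{\nu r_L-1}\le1$. Let $\bar y\in(0,1)$ solve $\bar y=\kappa Ta(\bar y)$. Then
$$y_t=\bar yt/T,\qquad c_t=\nu^{-1}\ln\big(a(\bar y)/a(y_t)\big)$$
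solves (3.2), provided that $c_t$ stays in $I$.

If $q\le p$, then $a$ is decreasing on $[0,1]$, so $a(\bar y)\le a(y_t)\le p$. Also $1=\bar y+(1-\bar y)\le a(\bar y)(T+1/p)$. Hence $c_t\in J=[-\nu^{-1}\ln(1+b_UT),0]$. The condition on $\nu$ gives $J\subset I$. ∎

### EC.1.4. Proof of Proposition 1

The positive part of the revenue has finite mean, because $rx(r)\le H(0)$. So $R(\pi)$ is well defined, possibly as $-\infty$.

Since $D_0=0$ and $c_T=0$, we have $\int_0^Tc_t\,\mathrm dD_t+\int_0^T\dot c_tD_t\,\mathrm dt=0$. Adding this to the revenue and using (3.2) gives
$$R(\pi)=\mathbb E\int_0^T\Big[H(c_t)\big(\xi(D_t)-a'(y_t)D_t\big)-\xi(D_t)\ell(r_t,c_t)\Big]\mathrm dt.$$
Now (3.3) follows from the algebraic identity
$$\xi(d)-a'(y)d=m(p+qy^2)-\frac qm(d-my)^2 .$$

Next let $|r_t-r^*(c_t)|\le\Delta\le1$. These prices lie in a compact set. Since $r^*(c_t)$ is a stationary point, $\ell(r_t,c_t)\le C\Delta^2$.

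The process $D_t-my_t$ is the sum of a martingale with second moment at most $Cm$ and the integral of
$$\xi(D_t)x(r_t)-m\,a(y_t)x(r^*(c_t)).$$
This drift is at most $C|D_t-my_t|+Cm\Delta$ in absolute value. Gronwall's inequality gives $\mathbb E(D_t-my_t)^2\le C(m+m^2\Delta^2)$. Substituting in (3.3) proves the second claim.

The case $\Delta=0$ and the nonnegativity of (3.3) give $0\le U-R^*\le C$. ∎

### EC.1.5. Proof of Lemma 4

Tildes refer to the pair $(p+h,q+h)$. Define
$$z_t=\int_0^{c_t}\frac{\mathrm dc}{H(c)},\qquad X_t=\int_0^tH'(c_s)\,\mathrm ds\in[\gamma t,C].$$
Then $y_t=F(X_t)$, where $F'=a(F)$ and $F(0)=0$. With $\omega(X)=a'(F(X))$, system (3.2) becomes
$$\dot z=-\omega(X),\qquad \dot X=\psi(z),\qquad X_0=0,\quad z_T=0.$$
Here $\psi$ is $H'$ written as a function of $z$. It is increasing and Lipschitz on the image of $J$, and it is the same for both pairs.

We have $|\omega|\le C$ and $\omega'=-2qa(F)\in[-C,0]$. The identity $a'^2+4qa=(p+q)^2$ gives $\omega'=\frac12(\omega^2-(p+q)^2)$. Therefore
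$$(\omega-\tilde\omega)'=\tfrac12(\omega+\tilde\omega)(\omega-\tilde\omega)+2h(p+q+h),\qquad \omega(0)=\tilde\omega(0)=q-p.$$
It follows that $f_t=\omega(X_t)-\tilde\omega(X_t)$ satisfies $\gamma ht\le f_t\le Ch$.

Put $\Delta^z=\tilde z-z$ and $\Delta^X=\tilde X-X$. Since $-\tilde\omega$ and $\psi$ are nondecreasing and Lipschitz,
$$\dot\Delta^z=k_t\Delta^X+f_t,\qquad \dot\Delta^X=g_t\Delta^z,\qquad\text{with }0\le k_t,g_t\le C.$$
Let $\Phi(t,s)$ be the upper left entry of the fundamental matrix of this linear system. The coefficients are nonnegative and bounded, so $1\le\Phi(t,s)\le C$ for $s\le t$. Since $\Delta^X_0=0$,
$$\Delta^z_t=\Phi(t,0)\Delta^z_0+\int_0^t\Phi(t,s)f_s\,\mathrm ds.$$
The condition $\Delta^z_T=0$ forces $\Delta^z_0\le-\gamma h$. Then $\Delta^z_t\le-\gamma h+Cht\le-\gamma h/2$ up to a constant time $t_1$. On that interval, $c_t-\tilde c_t\ge(\min_JH)\,\gamma h/2$. ∎

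### EC.1.6. Proof of Lemma 5

Condition on $\tau_1$. The sales rate is at most $Cm$, so $\mathbb ED_\sigma\le1+CmM^{-1/5}$.

Write $x_i=x(r^{(i)})$ and $V_i=x_i\int\xi(D_t)\,\mathrm dt+Z_i$, where the integral is over the period in which $r^{(i)}$ is posted. The martingale increments $Z_i$ satisfy $\sum_i\mathbb EZ_i^2\le CmM^{-1/5}$. By (2.1), $|\xi(D_t)-mp|\le CD_\sigma$ for $t\le\sigma$. Hence, for every $i$,
$$\Big|\frac{V_i}{mp\delta}-x_i\Big|\le e:=\frac{CD_\sigma}m+\frac{(\sum_lZ_l^2)^{1/2}}{mp\delta}.$$

If $e\le1/2$, then $x_0=1$ gives $|V_i/V_0-x_i|\le4e$. If $e>1/2$, then $\eta\le1\le2e$. So $\eta\le4e$ in both cases.

Since $N+1\le3M^{1/5}$, we have $1/\delta\le CM^{2/5}$. By Jensen's inequality, the second term of $e$ has mean at most $Cm^{-1/2}M^{3/10}$. ∎

### EC.1.7. Proof of Lemma 6

A solution of the homogeneous version of (4.2) is a polynomial of degree at most two whose weighted average vanishes on each of the three sets $B_i$. It has a root in each of their disjoint convex hulls, so it is zero. Thus (4.2) has a unique solution.

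Suppose that probe $j$ is completed. Let $Q(d)=\beta_1+\beta_2d+\beta_3d^2$, and put
$$P(y)=\frac{Q(my)-\xi(my)}m=\Big(\frac{\beta_1}m-p\Big)+\big(\beta_2-(q-p)\big)y+(m\beta_3+q)y^2 .$$
Let $\Gamma_i=\sum_{d\in B_i}E_d$. By (2.2) and (4.2),
$$m\sum_{d\in B_i}W_dP(d/m)=n_i-\Gamma_i,\qquad m\sum_{d\in B_i}W_d\ge\Gamma_i/C.$$
By the intermediate value theorem, there is a point $\zeta_i$ in the convex hull of $B_i/m$ with
$$|P(\zeta_i)|\le Ce_j,\qquad e_j=\max_{j-2\le i\le j}|n_i/\Gamma_i-1|.$$
The three points lie in $[0,1]$ and are at least $d_j/(8m)$ apart. Lagrange interpolation bounds each coefficient of $P$ by $Ce_j(m/d_j)^2$.

By (4.3), $(\check p,\check q,m/\hat m_j)$ is a function of $(\beta_1/m,\beta_2,m\beta_3)$. It equals $(p,q,1)$ at $(p,q-p,-q)$. It is Lipschitz on a ball around that point, with radius and constant uniform over $\mathcal B$. Projection onto $\mathcal B$ does not increase the error. Since $\varepsilon_j\le1$ and $d_j\le m$,
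$$\varepsilon_j\le C(m/d_j)^2\min\{1,e_j\}\le C(m/d_j)^2\sum_{i=j-2}^j|\Gamma_i/n_i-1|.$$
The last step uses $\min\{1,|1/z-1|\}\le2|z-1|$ for $z>0$. The resulting bound also holds when the probe is not completed, since then $\varepsilon_j=0$.

Because $n>D_\sigma$, the variables $(E_d)_{d\ge n}$ are independent unit exponentials given $\mathcal F_\sigma$. So each term of the sum has conditional mean at most $n_i^{-1/2}\le(2^{j+1}/n)^{1/2}$. Substituting $d_j=2^jn$ finishes the proof. ∎

### EC.1.8. Lemma EC.1 and proof

**Lemma EC.1.** *Under Assumption 2, for all $c,\tilde c\in J$ and $r\in\mathcal P$,*
$$\ell(r,c)+\ell(r,\tilde c)\ge\gamma\,(1+x(r))(c-\tilde c)^2 .$$

*Proof.* The left side is at least $H(c)+H(\tilde c)-2H(\frac{c+\tilde c}2)$. This is at least $\gamma(c-\tilde c)^2$, because $H''\ge\gamma$ on $J$. Let $C_1=\max_{c\in J}[H(c+1)-H(c)]$. The claim follows when $x(r)\le2C_1+1$.

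Otherwise, $x(r)(r+c+1)\le H(c+1)$ gives $\ell(r,c)\ge x(r)-C_1\ge(1+x(r))/2$. This suffices because $J$ is bounded. ∎

### EC.1.9. Proof of Theorem 2

Regret is nonnegative and $h\le b_U$. By enlarging $C$, we may assume that $mh^2\ge1$ and that $m$ exceeds a large constant. Tildes refer to the second market. Note that $\gamma m\le\tilde m\le m$.

*Step 1: the early histories can be coupled.* The linear coefficients of $\xi$ and $\tilde\xi$ agree. Their constant terms differ by at most $b_U$, and their quadratic coefficients by at most $C(h/m+1/m^2)$. Hence, for $d\le\tilde m/2$,
$$|\xi(d)-\tilde\xi(d)|\le C(1+hd^2/m),\qquad \min\{\xi(d),\tilde\xi(d)\}\ge\gamma m.$$

Let $k=\lfloor\gamma_0m(mh^2)^{-1/5}\rfloor$, where $\gamma_0$ is a small constant, so that $k\le\tilde m/2$. The relative entropy between exponential laws with rates $\lambda$ and $\tilde\lambda$ is at most $(\lambda-\tilde\lambda)^2/(\lambda\tilde\lambda)$. So the relative entropy between the laws of $(W_d)_{d<k}$ and $(\tilde W_d)_{d<k}$ is at most
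$$C\Big(\frac k{m^2}+\frac{h^2k^5}{m^4}\Big)\le\frac Cm+C\gamma_0^5\le\frac12 .$$
By Pinsker's inequality, the two vectors can be coupled to agree with probability at least $1/2$. Give both runs the same seed. When the vectors agree, the runs have the same prices and sales up to sale $k$.

Since $m$ is large, $k\ge16$. Chebyshev's inequality gives $\sum_{d<k}E_d\ge k/2$ with probability at least $3/4$. So there is an event $\mathcal A$ of probability at least $1/4$ on which the vectors agree and $\sum_{d<k}W_d\ge\gamma k/m$.

*Step 2: a common price is costly.* Let $t^\dagger$ be the smaller of $t_1$ and the time of sale $k$. On $\mathcal A$, either $t^\dagger=t_1$ or $\int_0^{t^\dagger}x(r_t)\,\mathrm dt=\sum_{d<k}W_d$. In both cases,
$$\int_0^{t^\dagger}(1+x(r_t))\,\mathrm dt\ge\gamma k/m.$$
Lemmas 4 and EC.1 then give, on $\mathcal A$,
$$\int_0^{t^\dagger}\big[\xi(D_t)\ell(r_t,c_t)+\tilde\xi(D_t)\ell(r_t,\tilde c_t)\big]\mathrm dt\ \ge\ \gamma h^2k\ \ge\ \gamma(mh^2)^{4/5}.$$
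Add (3.3) for the two markets. All integrands are nonnegative, and $U-R^*\le C$ in each market. The theorem follows. ∎

### EC.1.10. Proof of Theorem 3

The calibration and the return to $r_L$ use $N+1$ price changes. The starts of later probes use at most $N-1$, the ends of probes at most $N$, and the calendar reviews at most $N-1$. The total is below $4N\le4L$.

Let $\alpha=1$ for the first regret bound and $\alpha=2$ for the second. Put $\rho=\eta+N^{-\alpha}$. Let $v$ and $u$ be given by Lemma 1 for $G=\hat H$ and the true pair $(p,q)$. By (3.1), $|u_t|$ and $|\hat u|$ are bounded by a constant $C_0$.

*Step 1: accuracy of the grid.* We claim that for $|c|\le C_0$,
$$0\le H(c)-\max_ix(r^{(i)})(r^{(i)}+c)\le CN^{-\alpha}.$$
Let $r\in[r^{(i)},r^{(i+1)}]$. If $r+c\ge0$, moving to $r^{(i)}$ lowers $x(r)(r+c)$ by at most $(r_U-r_L)/N$. If $r+c<0$, moving to $r^{(i+1)}$ does not lower it. This proves the claim for $\alpha=1$.

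For $\alpha=2$, a maximizer is either an endpoint, which lies on the grid, or a stationary point. In the second case Taylor's theorem applies.

The claim and (4.1) show that for $|c|\le C_0$, and for any grid price $r$ maximizing $\hat x_i(r^{(i)}+c)$,
$$|\hat H(c)-H(c)|\le C\rho,\qquad \ell(r,c)\le C\rho,\qquad \hat H(c)\le C(x(r)+\rho). \tag{B.1}$$

*Step 2: reduction to pricing losses.* Fix a realized value of $\hat H$. Apply Lemma 2 from time $0$, with this deterministic $G$, to an arbitrary policy. By (B.1),
$$R^*\le m\,v(0,T)+C+Cm\rho.$$

Next apply Lemma 2 to $\pi^L$ from time $\sigma\wedge T$. On $\{\sigma<T\}$, the revenue up to $\sigma$ is at least $-CD_\sigma$, and
$$m\,v(0,T)-m\,v(D_\sigma/m,T-\sigma)\le C(D_\sigma+m\sigma).$$
On $\{\sigma\ge T\}$, the difference between $R^*$ and the realized revenue is at most $Cm\le Cm\sigma/T$. Therefore
$$\mathrm{Regret}(\pi^L)\le C\,\mathbb E[1+D_\sigma+m\sigma+m\rho]+\mathbb E\int_{\sigma\wedge T}^T\xi(D_t)\ell(r_t,u_t)\,\mathrm dt. \tag{B.2}$$
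Steps 3 and 4 bound the conditional mean of the last integral given $\mathcal F_\sigma$.

*Step 3: times governed by rule 2.* At these times $x(r_t)=1$ and $\ell(r_t,u_t)\le C$. So their contribution is at most $C$ times the expected number of sales made under rule 2. That number is at most
$$d_2+n_2+\sum_{j=3}^{N+1}n_j\le6n+N\le C(D_\sigma+M^{4/5}).$$

*Step 4: times governed by rule 3.* Let $s$ be the latest review before $t$, and let $j$ index the estimate it used. Then $s\ge\max\{\sigma,t-T/N\}$. Put
$$\kappa_t=\frac1N+\frac{D_t-D_{\max\{\sigma,\,t-T/N\}}}m .$$
The increment of $D$ here is dominated by a Poisson variable with mean $Cm/N$. So $\mathbb E[\kappa_t^\alpha\mid\mathcal F_\sigma]\le C(N^{-\alpha}+1/m)$.

We have $|\min\{1,D_s/\hat m_j\}-D_s/m|\le\varepsilon_j$. Hence (3.1) gives
$$|\hat u-u_t|\le C\hat H(0)(\varepsilon_j+\kappa_t).$$

We next claim that
$$\ell(r_t,u_t)\le2\ell(r_t,\hat u)+C|\hat u-u_t|^\alpha .$$
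For $\alpha=1$, this holds because $\ell(r,\cdot)$ is 1-Lipschitz. For $\alpha=2$, the best price at $c$ is $\varphi^{-1}$ applied to the projection of $-c$ onto $\varphi(\mathcal P)$. So $H'$ is Lipschitz on $\mathbb R$, say with constant $C_2$. A nonnegative function $f$ on $\mathbb R$ with $C_2$-Lipschitz derivative satisfies $f'^2\le2C_2f$. Taylor's theorem then gives $f(c')\le2f(c)+C_2(c-c')^2$. Take $f=\ell(r_t,\cdot)$.

Finally, (3.1) for the estimated pair and (B.1) give $\hat H(0)\le C\hat H(\hat u)\le C(x(r_t)+\rho)$. Combining these bounds with $\varepsilon_j\le1$ and $\hat H(0)\le C$, we obtain
$$\ell(r_t,u_t)\le C\big(\rho+\kappa_t^\alpha+\varepsilon_j\,x(r_t)\big). \tag{B.3}$$

Multiply by $\xi(D_t)$ and integrate. The first two terms contribute at most $C(1+m\rho)$.

For the third term, $\xi(D_t)x(r_t)$ is the sales intensity, and the error in force is predictable. So this term contributes $C$ times the expected sum, over sales, of the error in force. At most $d_{j+1}$ sales are made under estimate $j\le N$, and at most $m$ under estimate $N+1$. By Lemma 6 and $n\ge M^{4/5}$, the contribution is at most
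$$Cm^2n^{-3/2}\sum_{j\ge2}2^{-j/2}+Cm^3n^{-5/2}2^{-3N/2}\le Cm^2M^{-6/5}+Cm\,(m/M)^2N^{-2}.$$

*Step 5: averaging over the first sale.* Insert Steps 3 and 4 and Lemma 5 into (B.2), and use $N^{-\alpha}\le L^{-\alpha}+M^{-1/5}$. The regret is at most
$$C\,\mathbb E\Big[1+m\tau_1+m^{1/2}M^{3/10}+M^{4/5}+m^2M^{-6/5}+m\big(L^{-\alpha}+M^{-1/5}\big)\Big(1+\frac{m^2}{M^2}\Big)\Big].$$
Here $\tau_1=E_0/(mp)$ and $M=\max\{1,mpT/E_0\}$. For each fixed real $b<1$ we have $\mathbb EE_0^{-b}<\infty$, and so $\mathbb EM^b\le Cm^b$. Every exponent of $M$ above is less than $1$. The bound is therefore $C(m^{4/5}+mL^{-\alpha})$. ∎

*Proof of Remark 2.* For the analysis only, choose a box with $(p,q)$ in its interior. Lemma 6 holds without the projection. There is $\varepsilon_*\in(0,1)$ such that $\varepsilon_j<\varepsilon_*$ places the estimated pair in the box, and then (B.3) holds as before. If $\varepsilon_j\ge\varepsilon_*$, then
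$$\ell(r_t,u_t)\le C\le\frac{C\,\varepsilon_j\,x(r_t)}{\varepsilon_*\,x(r_U)},$$
so (B.3) holds again. The rest of the proof is unchanged. ∎

### EC.1.11. Proof of Theorem 4

(i) Let $\epsilon=(1-y_T)/2>0$. If $D_t/m\le y_t+\epsilon$, then $\xi(D_t)\ge mp\epsilon$. Otherwise the second term in (3.3) is at least $\gamma m$. So the integrand in (3.3) is always at least $\gamma m\min\{1,\ell(r_t,c_t)\}$.

The function $a'(y_t)$ is strictly decreasing. Hence there is a fixed time interval on which $\dot c_t$ has one sign and $|\dot c_t|\ge\gamma$. On every sample path, this interval splits into at most $K+1$ pieces with constant price.

On a piece of length $l$, pair each time $t$ in the first half with $t+l/2$. By Lemma EC.1, the integral of $\min\{1,\ell(r_t,c_t)\}$ over the piece is at least $\gamma l^3$. By convexity, the sum over the pieces is at least $\gamma/(K+1)^2$. Proposition 1 completes the proof.

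(ii) Let $x^\circ$ be the response of Lemma 3(ii), with $\nu$ fixed. In this proof $U$, $c_t$, $r^*$ and $\ell$ refer to $x^\circ$. Since $q<p$, we have $\dot c_t\ge\gamma$ on $[0,T]$.

*Construction.* Let $A\ge r_U-r_L$ and $S$ be positive integers. Divide $(r_L,r_U]$ into $AS$ equal cells. Divide each cell into $S$ slots of the form $(z,z+w]$, where $w=(r_U-r_L)/(AS^2)$. Mark one slot in each cell, uniformly and independently.

Put $r^\circ=z$ if $r$ lies in a marked slot $(z,z+w]$, and $r^\circ=r$ otherwise. Define $x(r)=x^\circ(r^\circ)$. This response satisfies Assumption 1. Posting $r$ under $x$ generates the same sales as posting $r^\circ$ under $x^\circ$, with extra revenue $r-r^\circ\in[0,w]$ per sale.

*The informed seller.* At time $t$, post the right endpoint of the marked slot in the cell containing $r^*(c_t)$. Then $|r_t^\circ-r^*(c_t)|\le Sw\le1$, and $(Sw)^2\le Cw/A$.

The sales rate is at least $p\,x^\circ(r_U)(m-D_t)$, so $\mathbb ED_T\ge\gamma_1m$ for a constant $\gamma_1>0$. By Proposition 1,
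$$R^*\ge U-C-Cmw/A+\gamma_1mw.$$
Fix the constant $A$ so large that $R^*\ge U+\gamma_1mw/2-C$ for all marks.

*The learning seller.* For fixed marks, apply (3.3) to the prices $r_t^\circ$. This gives
$$R(\pi)\le U+\mathbb E\int_0^T\xi(D_t)\big[(r_t-r^\circ_t)x(r_t)-\ell(r^\circ_t,c_t)\big]\mathrm dt.$$
The bracket is at most $w$. It is positive only if $r_t$ lies in a marked slot $(z,z+w]$ with $\ell(z,c_t)\le w$. By Lemma EC.1 and $\dot c_t\ge\gamma$, for each $z$ such times lie in an interval of length $C\sqrt w\le C/S$. If $N_*$ is the number of marked slots that the price visits, then
$$R(\pi)\le U+Cmw\,\mathbb E[N_*]/S.$$

*Few marks are found.* Fix a cell. Condition on the seed, the variables $E_d$ and the marks in the other cells. Suppose that, with no mark in this cell, the policy would visit $k$ of its slots. List the $S$ slots, starting with these $k$ in order of first visit.

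With the mark present, the run is unchanged until the marked slot is visited. The position $i$ of the mark in the list is uniform. So the mark is visited with probability $k/S$. The expected number of slots visited in the cell is at least $\mathbb E\min\{k,i\}\ge k/2$.

The policy visits at most $K+1$ slots in total. Summing over cells and averaging over the marks gives $\mathbb EN_*\le2(K+1)/S$. The regret averaged over the marks is therefore at least
$$mw\Big(\frac{\gamma_1}2-\frac{C(K+1)}{S^2}\Big)-C.$$
Take $S=\lceil C_3\sqrt{K+1}\rceil$ with $C_3$ a large constant. Then the term in parentheses is at least $\gamma_1/4$, and $w\ge\gamma/(K+1)$. Some choice of marks has regret at least the average. ∎

### EC.1.12. Proof of Theorem 1

*Upper bounds.* For $K\ge4$, apply Theorem 3 with $L=\lfloor K/4\rfloor\ge(K+1)/8$, taking $L=\infty$ if $K=\infty$. For $K<4$, any constant price has regret at most $Cm$.

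*Lower bounds.* Apply Theorem 2 with $m=\bar m$, noting that $\tilde m\le\bar m$. In part (ii), use the two given pairs. In part (i), use the response of Lemma 3(ii) and the pairs $(b_L,b_L)$ and $(b_U,b_U)$. In both parts the worst-case regret is at least $\gamma\bar m^{4/5}-C$.

For finite $K$, Theorem 4 with $m=\bar m$ gives a second lower bound. It is $\gamma\bar m/(K+1)-C$ in part (i) and $\gamma\bar m/(K+1)^2-C$ in part (ii). Average the two lower bounds. For large $\bar m$, the term $\bar m^{4/5}$ absorbs $C$, uniformly in $K$. ∎
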